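\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ato}{\overset{\mathrm{a.s.}}{\to}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{State Evolution for Spatially Coupled Systems via Volume Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits state evolution for long-memory message-passing (LM-MP)
in spatially coupled systems. A short proof is given for Takeuchi's theorem on
the asymptotic Gaussianity of the estimation errors. The proof rests on one
volume comparison: Once a bounded number of elements are deleted, the new part
of each message is uniform on an ellipsoid, and its density is at most a
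subexponential multiple of the Gaussian density. Since this comparison needs
no continuity of the test function, a single induction hypothesis controls
the errors, their covariances, and the empirical Onsager coefficients.
A counterexample shows that the published statement can fail when the limiting
covariance is singular. The theorem is proved for every nonsingular covariance
with no further regularity, and for singular covariance under either of two
additional conditions.
\end{abstract}

\section{Introduction}
This paper is concerned with message-passing (MP) for recovering signal
vectors $\bs{x}[0],\ldots,\bs{x}[L-1]\in\R^{N}$ in a spatially coupled system
of coupling width~$W$. Row section
$\ell\in\mathcal{L}_{W}=\{0,\ldots,L+W-1\}$ of the system has the form
\begin{equation} \label{system}
\bs{y}[\ell]=\bs{A}[\ell]\vec{\bs{x}}[\ell]+\bs{w}[\ell],\qquad
\bs{w}[\ell]\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M}).
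\end{equation}
In (\ref{system}), $\vec{\bs{x}}[\ell]\in\R^{N_{\mathrm{c}}[\ell]}$ stacks
weighted copies of the at most $W+1$ signal vectors seen by section~$\ell$.
The sensing matrices $\bs{A}[\ell]$ are independent and right-orthogonally
invariant.

Orthogonal or vector approximate MP (AMP)~\cite{Ma17,Rangan19} and its
long-memory (LM) extensions~\cite{Takeuchi21} were designed for such matrices.
Takeuchi~\cite[Theorem~1]{Source} formulated a general error model for LM-MP
with spatial coupling and stated that its errors are asymptotically Gaussian.
The proof in \cite{Long} uses Bolthausen's
conditioning~\cite{Bolthausen14,Bayati11} along the lines of
\cite{Takeuchi20,Takeuchi21}. It writes each message as a Gaussian-like vector
plus a perturbation, and removes the perturbation by continuity of the test
function. This route needs a strong law for Haar
matrices~\cite[Lemma~1]{Takeuchi20}, which relies on a strong law for dependent
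variables~\cite{Lyons88} and on moment conditions that have to be verified in
every iteration. The Onsager coefficients need a separate argument, because
derivatives of Lipschitz functions may be discontinuous. As a result, a list of
properties is carried through the induction for each of two modules.

Other proofs are available for related models. They use
conditioning~\cite{Rangan19,Fan22}, diagram expansions~\cite{Gorini26}, or an
explicit Gaussian coupling, for Gaussian matrices~\cite{Reeves25} and, via
Householder Dice~\cite{Lu21}, for several Haar matrices~\cite{Cakmak26}.
However, closeness to a Gaussian vector says nothing about the average of a
merely measurable derivative. These works either impose more regularity on the
nonlinearities or use deterministic Onsager coefficients.

This paper replaces the perturbation argument with a comparison of densities
(Lemma~\ref{lemma_volume}), which transfers concentration for independent
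Gaussian variables directly to the messages. The comparison applies to all
bounded measurable functions, so that a derivative is just another test
function. The induction then has one hypothesis and one kind of step. It uses
no strong law for dependent variables, no lemma on derivatives, and no moment
of the messages beyond the second.

Several ingredients are known. The conditional law of a Haar matrix and the
use of Stein's lemma are those in \cite{Rangan19,Takeuchi20}, and are rederived
below. Comparing marginals of a sphere with Gaussian densities is
classical~\cite{Diaconis87}. For Gaussian matrices, Yang~\cite{Yang20} treated
non-smooth test functions by a different method and pointed out the role of
rank degeneracy. The dithering in Section~\ref{sec_singular} is due to
Berthier, Montanari, and Nguyen~\cite{Berthier20}. To our knowledge, the use of
Lemma~\ref{lemma_volume} in state evolution is new.

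One qualification is unavoidable. Read literally, \cite[Theorem~1]{Source}
allows a singular limiting covariance, and Section~\ref{sec_singular} shows
that it can then be false. We prove it whenever the covariance is nonsingular.
The existing route needs this non-degeneracy as well: See conditions (11) and
(12) in \cite[Lemma~1]{Takeuchi20}. We also prove the singular case when the
derivatives are Lipschitz, or when the Lipschitz constants are bounded and the
Onsager correction achieves asymptotic orthogonality.

\section{Framework of State Evolution}
We recall the general error model in \cite{Source}. Let
$\bs{A}[\ell]=\bs{U}[\ell]\bs{\Sigma}[\ell]\bs{V}^{\T}[\ell]$ be a
singular-value decomposition. The sets $\Lambda$, $\Omega$, and $\mathcal{X}$
contain one vector for each section~$\ell$. These are, respectively, the
diagonal of $\bs{\Sigma}^{\T}[\ell]\bs{\Sigma}[\ell]$, the noise
$\bs{U}^{\T}[\ell]\bs{w}[\ell]$, and a deterministic selection of
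$N_{\mathrm{c}}[\ell]$ different elements from the $LN$ signal elements.
Vectors are padded with zeros to length $n=(W+1)N$ when they are arguments of
a function, and $\langle\cdot\rangle$ is the mean over the $n$ elements.

A function $\bs{f}$ of several such vectors is \emph{separable} if its $i$th
element $f_{i}$ depends only on the vector $\bs{y}$ of their $i$th elements.
The function $f_{i}$ may vary with $i$ and $N$. Second-order pseudo-Lipschitz
continuity means
$|f_{i}(\bs{y})-f_{i}(\bs{y}')|\leq
L_{i}(1+\|\bs{y}\|+\|\bs{y}'\|)\|\bs{y}-\bs{y}'\|$.
A Lipschitz or pseudo-Lipschitz function is \emph{proper} if its constants
satisfy $n^{-1}\sum_{i}L_{i}^{j}=O(1)$ for every $j\in\mathbb{N}$.

Starting from $\bs{q}_{0}[\ell]=\bs{\psi}_{-1}[\ell](\mathcal{X})$, the errors
evolve in $\R^{N_{\mathrm{c}}[\ell]}$ as
\begin{align}
\bs{b}_{t}[\ell]&=\bs{V}^{\T}[\ell]\bs{q}_{t}[\ell], &
\bs{m}_{t}[\ell]&=\bs{\phi}_{t}[\ell](\mathcal{B}_{t+1},\Omega,\Lambda)
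-\sum_{\tau=0}^{t}\xi_{\A,\tau,t}[\ell]\bs{b}_{\tau}[\ell], \label{moduleA}\\
\bs{h}_{t}[\ell]&=\bs{V}[\ell]\bs{m}_{t}[\ell], &
\bs{q}_{t+1}[\ell]&=\bs{\psi}_{t}[\ell](\mathcal{H}_{t+1},\mathcal{X})
-\sum_{\tau=0}^{t}\xi_{\B,\tau,t}[\ell]\bs{h}_{\tau}[\ell], \label{moduleB}
\end{align}
where only the first $N_{\mathrm{c}}[\ell]$ elements of each function are
kept. The sets $\mathcal{B}_{t+1}$ and $\mathcal{H}_{t+1}$ collect
$\bs{b}_{\tau}[\ell']$ and $\bs{h}_{\tau}[\ell']$, respectively, for all
$\tau\leq t$ and all $\ell'$. The Onsager coefficient $\xi_{\A,\tau,t}[\ell]$
is the empirical mean of
$\partial[\bs{\phi}_{t}[\ell]]_{i}/\partial[\bs{b}_{\tau}[\ell]]_{i}$ over
$i\leq N_{\mathrm{c}}[\ell]$, and $\xi_{\B,\tau,t}[\ell]$ is that of
$\partial[\bs{\psi}_{t}[\ell]]_{i}/\partial[\bs{h}_{\tau}[\ell]]_{i}$.
Where a partial derivative does not exist, any measurable choice bounded by
the Lipschitz constant may be used. All limits are taken as $N\to\infty$ with
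$M/N\in(0,1]$ fixed.

\begin{assumption} \label{assumption_x}
The signal elements are independent and identically distributed (i.i.d.), and
their $(2+\epsilon)$th absolute moment is finite for some $\epsilon>0$.
\end{assumption}
\begin{assumption} \label{assumption_A}
The matrices $\bs{V}[\ell]$ are Haar-distributed. The signals, the noise
vectors, $\{\bs{U}[\ell]\bs{\Sigma}[\ell]\}$, and the individual matrices
$\bs{V}[\ell]$ are mutually independent.
\end{assumption}
\begin{assumption} \label{assumption_f}
All $\bs{\phi}_{t}[\ell]$ and $\bs{\psi}_{t}[\ell]$ are separable, and proper
Lipschitz in the variables other than $\Lambda$.
\end{assumption}

The remaining postulates in \cite{Source} are not needed. They are the
normalization of the signal, the convergence of the eigenvalue distribution,
and $\bs{m}_{t}[\ell],\bs{q}_{t+1}[\ell]\neq\bs{0}$.

We make two conventions explicit. First, $\bs{x}[l]$ is the initial segment of
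one infinite i.i.d.\ sequence, as usual for a strong law under
Assumption~\ref{assumption_x}. Second, we condition on $\Lambda$ throughout
and treat it as deterministic. Since nothing is postulated about the dependence
of the functions on $\Lambda$, expectations have to be read in this way.

\begin{theorem} \label{theorem_SE}
Fix $t$ and let Assumptions~\ref{assumption_x}--\ref{assumption_f} hold. As in
\cite{Source}, suppose that the Gram matrices of
$\{\bs{q}_{\tau}[\ell]\}_{\tau\leq t}$ and
$\{\bs{m}_{\tau}[\ell]\}_{\tau\leq t}$, divided by $N_{\mathrm{c}}[\ell]$,
converge almost surely to constant matrices $\bs{C}_{\A}[\ell]$ and
$\bs{C}_{\B}[\ell]$. Let $\tilde{\bs{\phi}}$ and $\tilde{\bs{\psi}}$ be
separable, and proper second-order pseudo-Lipschitz in the variables other than
$\Lambda$. Assume any one of the following conditions:
\begin{itemize}
\item[(i)] All $\bs{C}_{\A}[\ell]$ and $\bs{C}_{\B}[\ell]$ are nonsingular.
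\item[(ii)] The partial derivatives in the Onsager coefficients are proper
Lipschitz.
\item[(iii)] The constants $L_{i}$ of all functions, including
$\tilde{\bs{\phi}}$ and $\tilde{\bs{\psi}}$, are uniformly bounded. In every
section, $N^{-1}\bs{b}_{\tau'}^{\T}\bs{m}_{\tau}\ato0$ holds for
$\tau'\leq\tau\leq t$ and $N^{-1}\bs{h}_{\tau'}^{\T}\bs{q}_{\tau}\ato0$ holds
for $\tau'<\tau\leq t$.
\end{itemize}
Then,
\begin{align}
\langle\tilde{\bs{\phi}}(\mathcal{B}_{t+1},\Omega,\Lambda)\rangle
-\E\langle\tilde{\bs{\phi}}(\mathcal{Z}_{\A,t+1},\Omega,\Lambda)\rangle
&\ato0, \label{phi_SLLN}\\
\langle\tilde{\bs{\psi}}(\mathcal{H}_{t+1},\mathcal{X})\rangle
-\E\langle\tilde{\bs{\psi}}(\mathcal{Z}_{\B,t+1},\mathcal{X})\rangle
&\ato0. \label{psi_SLLN}
\end{align}
Here, $\mathcal{Z}_{\A,t+1}$ consists of zero-mean jointly Gaussian vectors
with $\E[\bs{z}_{\tau'}[\ell]\bs{z}_{\tau}^{\T}[\ell]]
=[\bs{C}_{\A}[\ell]]_{\tau',\tau}\bs{I}_{N_{\mathrm{c}}[\ell]}$, independent
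across sections and independent of $(\Omega,\mathcal{X})$. The set
$\mathcal{Z}_{\B,t+1}$ is obtained by using $\bs{C}_{\B}[\ell]$ instead.
\end{theorem}

Sections~\ref{sec_volume} and \ref{sec_nonsingular} prove case~(i).
Section~\ref{sec_singular} reduces the other two cases to the same argument.

\section{Volume Comparison} \label{sec_volume}
We use three classical facts in this paper.
\begin{itemize}
\item Archimedes' theorem~\cite{Barthe05}: The first $m$ elements of a uniform
point on the unit sphere in $\R^{m+2}$ are uniform on the unit ball in
$\R^{m}$. By Stirling's formula, this ball has volume at least
$(2\pi e/m)^{m/2}/(2\sqrt{m})$ for $m\geq2$.
\item McDiarmid's inequality~\cite{McDiarmid89}: If a function of independent
variables changes by at most $c_{i}$ when the $i$th variable is changed, it
deviates from its mean by more than $a$ with probability at most
$2\exp(-2a^{2}/\sum_{i}c_{i}^{2})$.
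\item Stein's lemma~\cite{Stein81}:
$\E[z_{j}f(\bs{z})]=\sum_{l}\E[z_{j}z_{l}]\E[\partial_{l}f(\bs{z})]$ holds for
Lipschitz $f$ and zero-mean Gaussian $\bs{z}$ with nonsingular covariance.
\end{itemize}

\begin{lemma} \label{lemma_volume}
Let $p\geq d+4$ and $\theta\in(0,1/2]$. Suppose that $\bs{s}\in\R^{p}$ is
uniform on a sphere of radius $R$ in an affine subspace of codimension $d$,
with $R^{2}\geq(1-\theta)p$ and $\|\bs{s}\|^{2}\leq(1+\theta)p$. For any
measurable $F_{i}:\R\to[-1,1]$ and $g\sim\mathcal{N}(0,1)$,
\begin{equation}
\Pr\left(\left|\sum_{i=1}^{p}\{F_{i}(s_{i})-\E F_{i}(g)\}\right|
>3p\sqrt{\theta}+2(d+2)\right)\leq2p^{d+3}e^{-2\theta p}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m=p-d-2$ and write $\bs{s}=\bs{\mu}+R\bs{E}\bs{\omega}$, where
$\bs{E}\in\R^{p\times(m+2)}$ has orthonormal columns and $\bs{\omega}$ is
uniform on the unit sphere. The $m\times m$ principal minors of the projection
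$\bs{E}\bs{E}^{\T}$ sum to the $m$th elementary symmetric function of its
eigenvalues, which is $\binom{m+2}{m}\geq1$. There are at most $p^{d+2}$ such
minors. Thus, some set $\mathcal{I}$ of $m$ rows satisfies
$\det(\bs{E}_{\mathcal{I}}\bs{E}_{\mathcal{I}}^{\T})\geq p^{-(d+2)}$.

The matrix
$(\bs{E}_{\mathcal{I}}\bs{E}_{\mathcal{I}}^{\T})^{-1/2}\bs{E}_{\mathcal{I}}$
has $m$ orthonormal rows. By Archimedes' theorem, it maps $\bs{\omega}$ to a
uniform point in the unit ball. Hence $\bs{s}_{\mathcal{I}}$ is uniform on a
solid ellipsoid of volume at least
\[
R^{m}p^{-(d+2)/2}\frac{(2\pi e/m)^{m/2}}{2\sqrt{m}}
\geq\frac{1}{2}p^{-(d+3)/2}(2\pi e)^{m/2}e^{-\theta p},
\]
where we have used $1-\theta\geq e^{-2\theta}$. On this ellipsoid, the density
of $\mathcal{N}(\bs{0},\bs{I}_{m})$ is at least
$(2\pi)^{-m/2}e^{-(1+\theta)p/2}$. The ratio of the density of
$\bs{s}_{\mathcal{I}}$ to the Gaussian density is therefore at most
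\[
2e^{(d+2)/2}p^{(d+3)/2}e^{3\theta p/2}\leq p^{d+3}e^{2\theta p}.
\]
Under the Gaussian law, the sum over $i\in\mathcal{I}$ exceeds
$3p\sqrt{\theta}$ in absolute value with probability at most $2e^{-4\theta p}$,
by McDiarmid's inequality. The other $d+2$ terms contribute at most $2(d+2)$.
\end{proof}

\section{Nonsingular Covariance} \label{sec_nonsingular}
We first remove the distinction between modules and sections. Number the
matrix-vector products in (\ref{moduleA}) and (\ref{moduleB}) up to
iteration~$t$ as $k=1,\ldots,T$ in the order of computation. Step~$k$ has an
input $\bs{u}_{k}\in\R^{n_{k}}$, an output $\bs{v}_{k}$, and a matrix
$\bs{Q}_{k}$ equal to some $\bs{V}[\ell]$ or $\bs{V}^{\T}[\ell]$. The earlier
steps that use this matrix in the parallel and reverse directions are
\[
\mathcal{P}_{k}=\{j<k:\bs{Q}_{j}=\bs{Q}_{k}\},\qquad
\mathcal{R}_{k}=\{j<k:\bs{Q}_{j}=\bs{Q}_{k}^{\T}\}.
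\]
Let $\bs{Y}_{0}$ have the vectors in $\Omega$ and $\mathcal{X}$ as columns,
and let $\bs{Y}_{k}=(\bs{Y}_{0},\bs{v}_{1},\ldots,\bs{v}_{k})$. After
$\Lambda$ is absorbed into the functions, the error model reads
\begin{equation} \label{recursion}
\bs{u}_{k}=\bs{f}_{k}(\bs{Y}_{k-1})
-\sum_{j\in\mathcal{R}_{k}}\xi_{j,k}\bs{v}_{j},\qquad
\bs{v}_{k}=\bs{Q}_{k}\bs{u}_{k},
\end{equation}
where $\xi_{j,k}$ is the mean of the $n_{k}$ element-wise derivatives of
$\bs{f}_{k}$ with respect to $\bs{v}_{j}$. Let $\hat{\bs{C}}_{k}$ be the
$k\times k$ matrix whose $(j,l)$ element is
$n_{j}^{-1}\bs{u}_{j}^{\T}\bs{u}_{l}$ if $\bs{Q}_{j}=\bs{Q}_{l}$ and zero
otherwise. Then $\hat{\bs{C}}_{T}\ato\bs{C}$, where $\bs{C}$ has the diagonal
blocks $\bs{C}_{\A}[\ell]$ and $\bs{C}_{\B}[\ell]$ up to a permutation.

We write $a\approx b$ if $a-b=O(N^{-\kappa})$ almost surely for some constant
$\kappa>0$, and $a=N^{o(1)}$ if $a=O(N^{\kappa})$ for every $\kappa>0$. The
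relation $a\approx0$ survives multiplication by $N^{o(1)}$. The functions in
(\ref{recursion}) satisfy
\begin{equation} \label{size}
\max_{i}L_{i}=N^{o(1)},\qquad N^{-1}\|\bs{f}_{k}(\bs{O})\|^{2}=N^{o(1)}.
\end{equation}
The former follows from
$\max_{i}L_{i}\leq(\sum_{i}L_{i}^{j})^{1/j}=O(N^{1/j})$. The latter follows
from the former and (\ref{recursion}), because $\bs{u}_{k}$ and all columns of
$\bs{Y}_{k-1}$ have norm $O(\sqrt{N})$ almost surely.

We next define the state evolution recursions for each $N$. Let
$\bar{\bs{Y}}_{k}=(\bs{Y}_{0},\bs{z}_{1},\ldots,\bs{z}_{k})$ and
\begin{equation} \label{Gaussian_model}
\bar{\bs{u}}_{k}=\bs{f}_{k}(\bar{\bs{Y}}_{k-1})
-\sum_{j\in\mathcal{R}_{k}}\bar{\xi}_{j,k}\bs{z}_{j},
\end{equation}
where $\bar{\xi}_{j,k}$ is the expectation of $\xi_{j,k}$ with
$\bar{\bs{Y}}_{k-1}$ in place of $\bs{Y}_{k-1}$. Define $\bar{\bs{C}}_{k}$ like
$\hat{\bs{C}}_{k}$, with $\E[\bar{\bs{u}}_{j}^{\T}\bar{\bs{u}}_{l}]$ in place
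of $\bs{u}_{j}^{\T}\bs{u}_{l}$. The vectors $\bs{z}_{j}\in\R^{n_{j}}$ are
zero-mean, jointly Gaussian, and independent of $\bs{Y}_{0}$. They satisfy
$\E[\bs{z}_{j}\bs{z}_{l}^{\T}]=[\bar{\bs{C}}_{k}]_{j,l}\bs{I}$ if
$\bs{Q}_{j}=\bs{Q}_{l}$, and are uncorrelated otherwise. From (\ref{size}) we
find recursively that $\bar{\xi}_{j,k}$ and $\|\bar{\bs{C}}_{k}\|$ are
$N^{o(1)}$.

A deterministic, separable, and measurable function $\bs{F}$ is called
\emph{admissible} if
\[
|F_{i}(\bs{y})-F_{i}(\bs{0})|\leq(a_{i}+K\|\bs{y}\|)(1+\|\bs{y}\|)
\]
holds for some $a_{i}\geq0$ and $K\geq0$ such that $n^{-1}\sum_{i}a_{i}^{2}$
and $K$ are $N^{o(1)}$. The test functions in Theorem~\ref{theorem_SE} are
admissible. By (\ref{size}), so are the derivatives of $\bs{f}_{k}$ and the
element-wise product of any two functions among $\bs{f}_{1},\ldots,\bs{f}_{k}$
and the columns of the argument. The induction hypothesis is the following:
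\begin{itemize}
\item[$(\mathrm{H}_{k})$] There is $\kappa>0$ such that every admissible
$\bs{F}$ satisfies
\[
D_{k}(\bs{F}):=\langle\bs{F}(\bs{Y}_{k})\rangle
-\E\langle\bs{F}(\bar{\bs{Y}}_{k})\rangle=O(N^{-\kappa})
\quad\text{almost surely.}
\]
\end{itemize}

\begin{theorem} \label{theorem_core}
Consider (\ref{recursion}) with separable Lipschitz functions satisfying
(\ref{size}), under Assumptions~\ref{assumption_x} and \ref{assumption_A}.
The matrix $\bs{Y}_{0}$ may have additional independent standard Gaussian
columns. Suppose that $\|\hat{\bs{C}}_{T}^{-1}\|=N^{o(1)}$ almost surely, or
that $\|\bar{\bs{C}}_{T}^{-1}\|=N^{o(1)}$. Then $(\mathrm{H}_{T})$ holds,
$\hat{\bs{C}}_{T}\approx\bar{\bs{C}}_{T}$, and
$N^{-1}\bs{v}_{j}^{\T}\bs{u}_{k}\approx0$ for all $k\leq T$ and
$j\in\mathcal{R}_{k}$.
\end{theorem}

We need two short lemmas. Let $\bs{X}_{k}$ have the columns $\bs{u}_{j}$ for
$j\in\mathcal{P}_{k}$ and $\bs{v}_{j}$ for $j\in\mathcal{R}_{k}$. Their images
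under $\bs{Q}_{k}$ are $\bs{v}_{j}$ and $\bs{u}_{j}$, respectively. Thus,
$\bs{Y}_{k-1}$ determines both $\bs{X}_{k}$ and $\bs{Q}_{k}\bs{X}_{k}$.

\begin{lemma} \label{lemma_Haar}
Given $\bs{Y}_{k-1}$, the restriction of $\bs{Q}_{k}$ to
$\mathrm{span}(\bs{X}_{k})^{\perp}$ is a Haar-distributed isometry onto
$\mathrm{span}(\bs{Q}_{k}\bs{X}_{k})^{\perp}$.
\end{lemma}
\begin{proof}
We show by induction on the steps that, given the past, the matrices
$\bs{V}[\ell]$ are independent and each is Haar-distributed on the orthogonal
complement of the subspace where it has been observed. This assertion is
invariant under transposition and holds before the first step.

Given $\bs{Y}_{k-1}$, the vector $\bs{u}_{k}$ is fixed. Step~$k$ only reveals
the image of its component orthogonal to $\mathrm{span}(\bs{X}_{k})$, and does
not involve the other matrices. Composing the Haar isometry on the right with
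an orthogonal map that fixes this component changes neither its law nor the
revealed image. Hence, given that image, the isometry is still Haar-distributed
between the remaining orthogonal complements.
\end{proof}

\begin{lemma} \label{lemma_truncation}
Suppose that, for some $\kappa>0$, $D_{k}(\bs{F})=O(N^{-\kappa})$ holds almost
surely for each separable measurable $\bs{F}$ with $|F_{i}|\leq1$, and for
$F_{i}(\bs{y})=\|\bs{y}\|^{2}$. Then $(\mathrm{H}_{k})$ holds.
\end{lemma}
\begin{proof}
Let $\bs{F}$ be admissible. Since constants cancel in $D_{k}$, assume
$F_{i}(\bs{0})=0$. Put $\nu(\bs{y})=1+\|\bs{y}\|^{2}$, and let
$\chi_{i}(\bs{y})$ be the indicator of $a_{i}+\|\bs{y}\|>N^{\kappa/4}$. Both
$(1-\chi)\bs{F}$ and $(1-\chi)\nu$ are bounded by $N^{\kappa/2}N^{o(1)}$. The
assumption gives $D_{k}((1-\chi)\bs{F})\approx0$ and
\[
D_{k}(\chi\nu)=D_{k}(\nu)-D_{k}((1-\chi)\nu)\approx0.
\]
At $\bar{\bs{Y}}_{k}$, we have $\E\langle\nu^{1+\epsilon/2}\rangle=N^{o(1)}$,
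and $\E\langle\chi\rangle\approx0$ by Markov's inequality. H\"older's
inequality yields $\E\langle\chi\nu\rangle\approx0$. Consequently,
$\langle\chi\nu\rangle\approx0$ and $\langle\nu\rangle=N^{o(1)}$ hold at
$\bs{Y}_{k}$. The Cauchy--Schwarz inequality
\[
\langle\chi|\bs{F}|\rangle^{2}\leq
4\langle a^{2}+K^{2}\nu\rangle\langle\chi\nu\rangle,
\]
which also holds with $\E\langle\cdot\rangle$ in place of
$\langle\cdot\rangle$, now gives $D_{k}(\chi\bs{F})\approx0$. All exponents
can be chosen to depend only on $\kappa$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_core}]
The matrix $\bs{Y}_{0}$ is built from $O(N)$ independent variables, each of
which appears in at most $|\mathcal{L}_{W}|$ rows. For $|F_{i}|\leq1$,
McDiarmid's inequality and the Borel--Cantelli lemma give
$D_{0}(\bs{F})=O(N^{-1/3})$. In particular,
$D_{0}(\min\{\|\bs{y}\|^{2},N^{1/6}\})\approx0$. This minimum differs from
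$\|\bs{y}\|^{2}$ by at most $N^{-\epsilon/12}\|\bs{y}\|^{2+\epsilon}$. The
mean of $\|\bs{y}\|^{2+\epsilon}$ over the rows is bounded in expectation, and
almost surely by the classical strong law. Thus,
Lemma~\ref{lemma_truncation} gives $(\mathrm{H}_{0})$.

We now assume $(\mathrm{H}_{k-1})$ and prove $(\mathrm{H}_{k})$.

\emph{Inner products.} Applying $(\mathrm{H}_{k-1})$ to the derivatives gives
$\xi_{j,l}\approx\bar{\xi}_{j,l}$ for $l\leq k$. Apply it also to the products
and expand (\ref{recursion}) bilinearly. We find that every inner product among
$\bs{u}_{1},\ldots,\bs{u}_{k},\bs{v}_{1},\ldots,\bs{v}_{k-1}$, divided by $N$,
agrees in the sense of $\approx$ with the expectation of its counterpart among
$\bar{\bs{u}}_{1},\ldots,\bar{\bs{u}}_{k},\bs{z}_{1},\ldots,\bs{z}_{k-1}$.
In particular, $\hat{\bs{C}}_{k}\approx\bar{\bs{C}}_{k}$. These are principal
submatrices of $\hat{\bs{C}}_{T}$ and $\bar{\bs{C}}_{T}$, so that either
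hypothesis of the theorem yields $\|\bar{\bs{C}}_{k}^{-1}\|=N^{o(1)}$.

For $j\in\mathcal{R}_{k}$ and $l\in\mathcal{P}_{k}\cup\{k\}$, Stein's lemma in
each row, given $\bs{Y}_{0}$, yields
$\E[\bs{z}_{j}^{\T}\bs{f}_{l}(\bar{\bs{Y}}_{l-1})]
=\sum_{j'\in\mathcal{R}_{l}}\bar{\xi}_{j',l}\E[\bs{z}_{j}^{\T}\bs{z}_{j'}]$.
By (\ref{Gaussian_model}), this means
\begin{equation} \label{orthogonality}
\E[\bs{z}_{j}^{\T}\bar{\bs{u}}_{l}]=0,\qquad\text{and hence}\qquad
N^{-1}\bs{v}_{j}^{\T}\bs{u}_{l}\approx0.
\end{equation}

\emph{The new direction.} Gaussian regression gives
$\bs{z}_{k}=\sum_{j\in\mathcal{P}_{k}}\beta_{j}\bs{z}_{j}+\rho\bs{g}$, where
$\bs{g}$ is standard Gaussian and independent of $\bar{\bs{Y}}_{k-1}$. The
deterministic numbers $\beta_{j}$ and $1/\rho$ are $N^{o(1)}$. With the same
coefficients, we have exactly
\begin{equation} \label{innovation}
\bs{v}_{k}=\sum_{j\in\mathcal{P}_{k}}\beta_{j}\bs{v}_{j}+\rho\bs{Q}_{k}\bs{r},
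\qquad
\bs{r}=\frac{1}{\rho}\Bigl(\bs{u}_{k}
-\sum_{j\in\mathcal{P}_{k}}\beta_{j}\bs{u}_{j}\Bigr).
\end{equation}
For $j\in\mathcal{P}_{k}\cup\{k\}$, the vectors $\bar{\bs{u}}_{j}$ have the
same expected inner products as the vectors $\bs{z}_{j}$. Together with
(\ref{orthogonality}), this gives $n_{k}^{-1}\|\bs{r}\|^{2}\approx1$ and
$n_{k}^{-1}\bs{X}_{k}^{\T}\bs{r}\approx\bs{0}$. It also shows that
$n_{k}^{-1}\bs{X}_{k}^{\T}\bs{X}_{k}$ agrees in the sense of $\approx$ with the
principal submatrix of $\bar{\bs{C}}_{k}$ indexed by
$\mathcal{P}_{k}\cup\mathcal{R}_{k}$, so that its inverse has norm $N^{o(1)}$.
Therefore, the component $\bs{r}^{\perp}$ of $\bs{r}$ orthogonal to
$\mathrm{span}(\bs{X}_{k})$ satisfies
$n_{k}^{-1}\|\bs{r}^{\perp}\|^{2}\approx1$. We can thus choose
$\theta=N^{-\kappa}$ with $\kappa\in(0,1)$ such that, almost surely, the event
\[
\mathcal{E}_{N}=\left\{\|\bs{r}\|^{2}\leq(1+\theta)n_{k},\;
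\|\bs{r}^{\perp}\|^{2}\geq(1-\theta)n_{k}\right\}
\]
occurs for all large $N$. This event is determined by $\bs{Y}_{k-1}$.

\emph{Comparison.} By Lemma~\ref{lemma_Haar}, $\bs{s}=\bs{Q}_{k}\bs{r}$ is
conditionally uniform on a sphere of radius $\|\bs{r}^{\perp}\|$ in an affine
subspace of codimension less than $k$. Moreover, $\|\bs{s}\|=\|\bs{r}\|$.
Hence Lemma~\ref{lemma_volume} applies given $\bs{Y}_{k-1}$ on
$\mathcal{E}_{N}$, and its probability bound is summable in $N$.

For $|F_{i}|\leq1$, integrate out the last variable by setting
$G_{i}(\bs{y})=\E_{g}F_{i}(\bs{y},\sum_{j}\beta_{j}y_{j}+\rho g)$, where
$y_{j}$ is the element that belongs to $\bs{v}_{j}$. On the padded rows
$i>n_{k}$, set $G_{i}(\bs{y})=F_{i}(\bs{y},0)$. Then $|G_{i}|\leq1$ and
$\E\langle\bs{F}(\bar{\bs{Y}}_{k})\rangle
=\E\langle\bs{G}(\bar{\bs{Y}}_{k-1})\rangle$. From (\ref{innovation}),
Lemma~\ref{lemma_volume}, and the Borel--Cantelli lemma, we obtain
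\[
D_{k}(\bs{F})-D_{k-1}(\bs{G})
=\langle\bs{F}(\bs{Y}_{k})\rangle-\langle\bs{G}(\bs{Y}_{k-1})\rangle
=O(N^{-\kappa/2})
\]
almost surely. By $(\mathrm{H}_{k-1})$, $D_{k}(\bs{F})\approx0$ holds with an
exponent independent of $\bs{F}$. Finally, $\|\bs{v}_{k}\|=\|\bs{u}_{k}\|$,
$\hat{\bs{C}}_{k}\approx\bar{\bs{C}}_{k}$, and $(\mathrm{H}_{k-1})$ imply
$D_{k}(\|\bs{y}\|^{2})\approx0$. Lemma~\ref{lemma_truncation} gives
$(\mathrm{H}_{k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_SE} under (i)]
Regard $\tilde{\bs{\phi}}$ or $\tilde{\bs{\psi}}$ as a function $\bs{F}$ of
$\bs{Y}_{T}$. Since $\bs{C}$ is nonsingular, Theorem~\ref{theorem_core} gives
$D_{T}(\bs{F})\ato0$ and $\bar{\bs{C}}_{T}\to\bs{C}$. It remains to replace
$\bar{\bs{C}}_{T}$ with $\bs{C}$ in the expectation. Generate both Gaussian
families from the same standard Gaussian vectors via $\bar{\bs{C}}_{T}^{1/2}$
and $\bs{C}^{1/2}$. By the pseudo-Lipschitz property, the two expectations
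differ by
\begin{equation} \label{limit}
O\Bigl(\|\bar{\bs{C}}_{T}^{1/2}-\bs{C}^{1/2}\|\,n^{-1}\sum_{i}L_{i}\Bigr),
\end{equation}
which tends to zero.
\end{proof}

\section{Singular Covariance} \label{sec_singular}
We first show that some condition is needed when $\bs{C}$ is singular. Take
$L=1$, $W=0$, $\bs{A}=\bs{V}^{\T}$, and a signal $\bs{x}$ with uniform $\pm1$
elements. Let $\bs{\psi}_{t}=\bs{x}$ for all $t\geq-1$. Let $\bs{\phi}_{2}$ be
the element-wise median of $\bs{b}_{0}$, $\bs{b}_{1}$, and $\bs{b}_{2}$, and
let every other $\bs{\phi}_{t}$ be the all-one vector. Then
$\bs{b}_{0}=\bs{b}_{1}=\bs{b}_{2}=\bs{V}^{\T}\bs{x}$. Changing one of three
equal numbers does not change their median, so that all three partial
derivatives exist and vanish. Hence $\bs{m}_{2}=\bs{V}^{\T}\bs{x}$ and
$\bs{h}_{2}=\bs{x}$. No message is zero, and every assumption in \cite{Source}
holds. However, $\langle|\bs{h}_{2}|\rangle=1$, whereas (\ref{psi_SLLN})
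predicts $\sqrt{2/\pi}$.

\begin{proof}[Proof of Theorem~\ref{theorem_SE} under (ii) or (iii)]
Let $K$ be the maximum of one and the constants $L_{i}$ of all $\bs{f}_{k}$,
of the test function $\bs{F}$, and under (ii) of the derivatives. Put
$\eta=K^{-T-1}/\log N$, so that $1/\eta=N^{o(1)}$. Append independent standard
Gaussian vectors $\bs{g}_{k}\in\R^{n_{k}}$ to $\bs{Y}_{0}$, and run
(\ref{recursion}) with the same matrices and the functions
$\bs{f}_{k}+\eta\bs{g}_{k}$. Primes indicate this dithered recursion. In
(\ref{Gaussian_model}), the terms $\eta\bs{g}_{k}$ are independent of each
other and of all remaining terms. Thus
$\bar{\bs{C}}_{T}'\succeq\eta^{2}\bs{I}$, and Theorem~\ref{theorem_core}
applies to the dithered recursion.

All estimates below hold almost surely. Let $\Delta_{0}=0$ and
$\Delta_{k}=N^{-1/2}\max_{j\leq k}\|\bs{u}_{j}-\bs{u}_{j}'\|$. Since
$\|\bs{v}_{j}-\bs{v}_{j}'\|=\|\bs{u}_{j}-\bs{u}_{j}'\|$ and
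$|\xi_{j,k}'|\leq K$, subtracting the two recursions gives
\[
\bs{u}_{k}-\bs{u}_{k}'=\bs{e}-\bs{p},\qquad
\bs{p}=\sum_{j\in\mathcal{R}_{k}}(\xi_{j,k}-\xi_{j,k}')\bs{v}_{j},\qquad
N^{-1/2}\|\bs{e}\|=O(K\Delta_{k-1}+\eta).
\]
Recall that $\|\bs{u}_{j}\|=\|\bs{v}_{j}\|=O(\sqrt{N})$.

Under (ii), we have $|\xi_{j,k}-\xi_{j,k}'|=O(K\Delta_{k-1})$. Thus
$\Delta_{k}=O(K\Delta_{k-1}+\eta)$, and $\Delta_{T}=O(K^{T}\eta)$.

Under (iii), $K$ is bounded. Suppose $\Delta_{k-1}\to0$. Then
$\|\bs{e}\|=o(\sqrt{N})$ and $\|\bs{u}_{k}'\|=O(\sqrt{N})$. For
$j\in\mathcal{R}_{k}$, condition~(iii) gives
$\bs{v}_{j}^{\T}\bs{u}_{k}=o(N)$, while Theorem~\ref{theorem_core} gives
$\bs{v}_{j}^{\T}\bs{u}_{k}'=(\bs{v}_{j}')^{\T}\bs{u}_{k}'+o(N)=o(N)$. Hence
$\bs{v}_{j}^{\T}\bs{p}=o(N)$. Since $\bs{p}$ is a combination of these
$\bs{v}_{j}$ with bounded coefficients, we obtain $\|\bs{p}\|^{2}=o(N)$ and
$\Delta_{k}\to0$.

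In both cases $K\Delta_{T}\to0$. The Cauchy--Schwarz inequality yields
$\langle\bs{F}(\bs{Y}_{T})\rangle-\langle\bs{F}(\bs{Y}_{T}')\rangle
=O(K\Delta_{T})\to0$ and $\hat{\bs{C}}_{T}'\to\bs{C}$.
Theorem~\ref{theorem_core} gives $D_{T}'(\bs{F})\to0$ and
$\bar{\bs{C}}_{T}'\to\bs{C}$. We conclude with (\ref{limit}), because the
square root is continuous on positive semidefinite matrices.
\end{proof}

The orthogonality in (iii) is also necessary when the constants $L_{i}$ and
the elements of $\bs{f}_{k}(\bs{O})$ are uniformly bounded. Indeed, suppose
that (\ref{phi_SLLN}) and (\ref{psi_SLLN}) hold for all test functions with
bounded constants. For $j\in\mathcal{R}_{k}$, let
$\sum_{l\in\mathcal{R}_{j}}\beta_{l}\bs{z}_{l}$ be the conditional mean of
$\bs{z}_{k}$ given $\bs{z}_{1},\ldots,\bs{z}_{j-1}$ under the covariance
$\bs{C}$. Testing the product of $\bs{v}_{k}-\sum_{l}\beta_{l}\bs{v}_{l}$ with
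$\bs{f}_{j}$, and with each $\bs{v}_{l}$ for $l\in\mathcal{R}_{j}$, gives
\[
\bs{v}_{j}^{\T}\bs{u}_{k}=\bs{u}_{j}^{\T}\bs{v}_{k}
=\sum_{l\in\mathcal{R}_{j}}\beta_{l}\bs{v}_{l}^{\T}\bs{u}_{j}+o(N),
\]
which is $o(N)$ by induction on $k$. Within this class of functions,
Theorem~\ref{theorem_SE} therefore covers every instance in which its
conclusion is true. We make no claim when $\bs{C}$ is singular, (ii) fails,
and the constants $L_{i}$ are unbounded.

\section{Orthogonal AMP}
Condition~(ii) places no new restriction on the Bayes-optimal orthogonal AMP
in \cite{Source}. For given variance parameters, its only nonlinearity is the
posterior mean $f_{\mathrm{opt}}(u)=\E[x\,|\,x+\sqrt{v}g=u]$, which is assumed
there to be Lipschitz. We have $f_{\mathrm{opt}}(u)=\Psi'(u/v)$ for
$\Psi(\lambda)=\log\E\exp\{\lambda x-x^{2}/(2v)\}$, so that $\Psi''\leq c$
holds for some constant $c$. The centered posterior has the cumulant generating
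function
\[
\Psi(\lambda+s)-\Psi(\lambda)-s\Psi'(\lambda)\leq cs^{2}/2.
\]
It is thus sub-Gaussian uniformly in $\lambda$, and its third moment
$\Psi'''(\lambda)$ is bounded. Hence $f_{\mathrm{opt}}'$ is Lipschitz, and no
check of nonsingularity is needed for this algorithm.

\end{document}
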